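\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\IoU}{IoU}
\DeclareMathOperator{\mIoU}{mIoU}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\title{A Short Proof of the Margin Calibration Bound for Image Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Segmentation models are usually ranked by their mean Intersection-over-Union (mIoU). Li, Yu and Zhang bounded the mIoU over the data distribution from below by an empirical margin version of it, minus an explicit error term. Their proof treats the foreground and background pixels of each class as separate samples, and so needs margin theory for dependent data. We give a short proof that works with whole images, which are independent. One identity removes the ratio, and the ordinary bounded-differences inequality supplies the probability estimate. The proof needs no assumption on the empirical label frequencies and gives a slightly smaller error term. We also make precise the complexity measure that the original statement leaves open, and show that its normalization is optimal up to a constant.
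\end{abstract}

\section{Introduction}

In medical image segmentation, a lesion or an instrument often covers a small part of the image. Pixel accuracy then says little, and the mIoU is reported instead. Two things complicate a generalization bound for this score: it is built from ratios of averages, and the pixels of an image depend on each other.

Li, Yu and Zhang \cite[Theorem 1]{LYZ} gave such a bound, with two margin-offsets per class, and based their margin calibration method on it. Their proof perturbs the IoU ratio, solves an inequality for the resulting error, and eliminates the unknown quantities from the solution. The perturbations are bounded separately on the pixels inside and outside each class. For this, two textbook proofs must be redone with a concentration inequality for dependent variables, a step that is outlined but not written out. The proof also identifies the empirical label frequencies with the true ones.

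In this paper, we prove the bound without dividing the sample by class in any probability estimate. The argument is simpler in three ways: (1) an identity expresses the IoU gap through a convex combination of two ordinary deviations, so there is nothing to solve for; (2) the inequality $\sqrt n\le\sqrt{n_k}+\sqrt{n-n_k}$, for a class with $n_k$ of the $n$ pixels, shows that concentration over whole images is already accurate enough, so no theory of dependent data is needed; (3) the label frequency is part of one of the two deviations, so it needs neither an assumption nor an estimate of its own.

\section{Related work}

The closest work is \cite{LYZ}, whose journal version \cite{YLX} states the same bound. Its proof follows the class-by-class analysis of Cao et al.\ \cite{Cao} and adapts Theorems 3.3 and 9.2 of \cite{MRT}.

Linearizing a ratio metric at its own value is a known device. Parambath et al.\ \cite{PUG} and Kot{\l}owski and Dembczy\'nski \cite{KD} use it to compare a classifier with the best one, and our identity applies it to empirical and true scores. Bao and Sugiyama \cite{BS} study surrogate lower bounds for the Jaccard index with independent binary examples.

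Our probabilistic tools are also known. The vector contraction inequality is due to Maurer \cite{Mau}, who extends an argument of Meir and Zhang \cite{MZ}. He applies it to blocks of observations in learning-to-learn, much as we apply it to images. Concentrating a deviation together with its data-dependent penalty appears in \cite{BBL}, and deleting one term from a Rademacher average appears in \cite{BLM}. Our contribution is the reduction of the mIoU bound to these tools.

\section{Our method}

\subsection{Problem setup and notations}

We keep the notation of \cite{LYZ}. The dataset $D=(z_1,\dots,z_N)$ consists of i.i.d.\ labelled images with $m$ pixels each. Dependence within an image is arbitrary. Let $Y$ index all $n=Nm$ pixels, let $y_i\in\{1,\dots,c\}$ be the label of pixel $i$, where $c\ge2$, and put $Y_k=\{i:y_i=k\}$ and $n_k=|Y_k|$. A model $\theta\in\Theta$ maps an input image to scores $s_{ij}=s_{ij}(\theta)$, one for each of its pixels $i$ and each class $j$. At each pixel it predicts a class of highest score. As usual, suprema over $\Theta$ are taken to be measurable.

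Consider a uniformly chosen pixel of a fresh image. Let $p_k$ be the probability that its label is $k$, let $p_{k0}$ be the probability that its label is $k$ and its prediction is not, and let $p_{0k}$ be the probability that its prediction is $k$ and its label is not. Given fixed \textbf{margin-offsets} $\rho_{k0},\rho_{0k}>0$, with maximum $\rho_{\max}$, define
\begin{gather*}
\lambda_{ik}=s_{ik}-\max_{j\ne k}s_{ij},\qquad
\phi_\rho(\lambda)=\min\bigl(1,\max(0,1-\lambda/\rho)\bigr),\\
\ell_{k0}=\frac1n\sum_{i\in Y_k}\phi_{\rho_{k0}}(\lambda_{ik}),\qquad
\ell_{0k}=\frac1n\sum_{i\in Y\setminus Y_k}\phi_{\rho_{0k}}(-\lambda_{ik}),\\
\IoU_k(\theta)=\frac{p_k-p_{k0}}{p_k+p_{0k}},\qquad
\overline{\IoU}_{k,n}(\theta)=\frac{n_k/n-\ell_{k0}}{n_k/n+\ell_{0k}},
\end{gather*}
with $0/0=1$. The averages of the last two quantities over $k$ are $\mIoU(\theta)$ and $\overline{\mIoU}_n(\theta)$.

The statement in \cite{LYZ} involves an unspecified complexity measure $C(\Theta)$, which the proof there draws from the Rademacher complexity of the scores on $Y_k$ and $Y\setminus Y_k$. We draw it from the same source. Throughout, the $\xi$'s are independent uniform signs. We let $C(\Theta)$ be any number such that
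\begin{equation}\label{eq:C}
\mathfrak R_A(\Theta):=\max_j\,\E_\xi\sup_{\theta}\frac1{|A|}\sum_{i\in A}\xi_is_{ij}(\theta)\le\frac{C(\Theta)}{\sqrt{m|A|}}
\end{equation}
for each nonempty set $A$ of the form $Y_k$ or $Y\setminus Y_k$. It may depend on $D$. The scaling used in \cite{LYZ} is $\mathfrak R_A\le\sqrt{C(\Theta)/|A|}$, which implies \eqref{eq:C} when $C(\Theta)\ge m$. That paper makes no such allowance for $m$, but we show in the next section that a bound uniform in $\theta$ is false without one. For a single $\theta$, condition \eqref{eq:C} is not needed (Corollary~\ref{cor}).

We use three standard facts. For bounded real functions $g_\theta$ of a labelled image, write
\[
\Phi=\sup_\theta\sum_{t=1}^N\bigl(\E g_\theta-g_\theta(z_t)\bigr),\qquad
R=\E_\xi\sup_\theta\sum_{t=1}^N\xi_t\,g_\theta(z_t).
\]
\begin{itemize}
\item \emph{Symmetrization} \cite[proof of Theorem 3.3]{MRT}: $\E\Phi\le2\,\E R$.
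\item \emph{Bounded differences} \cite{McD}: if replacing any one $z_t$ changes $f(D)$ by at most $b$, then $P(f-\E f\ge r)\le\exp(-2r^2/(Nb^2))$ for $r>0$.
\item \emph{Contraction} \cite{Mau}: if vectors $v_t(\theta)$ satisfy $|g_\theta(z_t)-g_{\theta'}(z_t)|\le L\|v_t(\theta)-v_t(\theta')\|_2$ for all $t,\theta,\theta'$, then $R\le\sqrt2L\,\E_\xi\sup_\theta\sum_{t,l}\xi_{tl}\,v_t(\theta)_l$.
\end{itemize}
The case of contraction that we use is proved directly at the end of this section.

\subsection{Theoretical result}

\begin{theorem}\label{thm}
Let $0<\eta<1$, $\mu_k=\rho_{k0}/\rho_{0k}$, $\sigma=\frac{\rho_{\max}}{4c}\sqrt{2m\log\frac{2c}\eta}$ and $F=C(\Theta)+\sigma$. With probability at least $1-\eta$, all $\theta\in\Theta$ satisfy
\begin{equation}\label{eq:main}
\mIoU(\theta)\ge\overline{\mIoU}_n(\theta)-\epsilon,\qquad
\epsilon=\frac1c\sum_{k=1}^c\frac{\sqrt{n-n_k}+\sqrt{n_k}/\mu_k}{\frac{n_k}{4cF}\rho_{0k}-\sqrt{n-n_k}}.
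\end{equation}
This remains true if the term $-\sqrt{n-n_k}$ is deleted from each denominator.
\end{theorem}
As is implicit in \cite{LYZ}, the bound is meant for positive denominators, and $\epsilon=+\infty$ otherwise.

\medskip\noindent{\bf Proof.}
Fix a class $k$ and put $W=\sqrt{n_k}/\rho_{k0}+\sqrt{n-n_k}/\rho_{0k}$. The rates of true positives and of errors, and their empirical margin versions, are
\[
a=p_k-p_{k0},\qquad e=p_{k0}+p_{0k},\qquad
\hat a=n_k/n-\ell_{k0},\qquad \hat e=\ell_{k0}+\ell_{0k}.
\]
Write $J=\IoU_k=a/(a+e)$ and $\hat J=\overline{\IoU}_{k,n}=\hat a/(\hat a+\hat e)$. Since $(1-J)a=Je$,
\begin{equation}\label{eq:id}
(\hat a+\hat e)(\hat J-J)=(1-J)(\hat a-a)+J(e-\hat e).
\end{equation}
We claim that each of the two inequalities
\begin{equation}\label{eq:claim}
\sup_\theta\, n(e-\hat e)\le4cFW,\qquad \sup_\theta\, n(\hat a-a)\le4cFW
\end{equation}
fails with probability at most $\eta/(2c)$. As $0\le J\le1$ and $\hat a+\hat e\ge n_k/n$, \eqref{eq:id} and \eqref{eq:claim} give, for $n_k>0$,
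\[
\hat J-J\le\frac{4cFW}{n_k}=\frac{\sqrt{n-n_k}+\sqrt{n_k}/\mu_k}{\frac{n_k}{4cF}\rho_{0k}}.
\]
Both assertions of the theorem then follow by a union bound and by averaging over $k$.

We prove the two parts of the claim together. Both $n\hat e$ and $n(1-\hat a)$ have the form $\sum_tg_\theta(z_t)$, where $g_\theta\in[0,m]$ is a sum over the pixels of one image. A pixel with label $k$ contributes $\phi_{\rho_{k0}}(\lambda_{ik})$. Any other pixel contributes $\phi_{\rho_{0k}}(-\lambda_{ik})$ in the first case and $1$ in the second. Every false negative or false positive has margin loss $1$, so $e\le\E\hat e$ and $a\ge\E\hat a$. Hence each supremum in \eqref{eq:claim} is at most the corresponding $\Phi$.

\emph{Concentration.} Replacing $z_t$ changes $\Phi$ by at most $m$. It changes $R$ by at most $m/2$, because $R'\le R\le R'+m/2$, where $R'$ is $R$ with its $t$-th summand deleted. Here the lower bound is Jensen's inequality in $\xi_t$, and the upper bound follows from $\xi_tg_\theta\le m\,\mathbb I(\xi_t=1)$. Thus $\Phi-2R$ has differences at most $2m$, and its mean is at most $0$ by symmetrization. With probability at least $1-\eta/(2c)$, therefore,
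\begin{equation}\label{eq:conc}
\Phi-2R\le\sqrt{2mn\log\tfrac{2c}\eta}=4c\sigma\,\frac{\sqrt n}{\rho_{\max}}\le4c\sigma W,
\end{equation}
where the last step uses $\sqrt n\le\sqrt{n_k}+\sqrt{n-n_k}$.

\emph{Contraction.} Let $w_i=1/\rho_{k0}$ for $i\in Y_k$ and $w_i=1/\rho_{0k}$ otherwise. Let $v_t(\theta)\in\mathbb R^{mc}$ list the numbers $w_is_{ij}(\theta)$ for image $t$. Since $\phi_\rho$ is $1/\rho$-Lipschitz, the difference $d=v_t(\theta)-v_t(\theta')$ satisfies
\begin{equation}\label{eq:lip}
|g_\theta(z_t)-g_{\theta'}(z_t)|\le\sum_{i}\Bigl(|d_{ik}|+\max_{j\ne k}|d_{ij}|\Bigr)\le\sqrt{2m}\,\|d\|_2 .
\end{equation}
Apply contraction, split the resulting sum by $j$ and by whether $i\in Y_k$, and use \eqref{eq:C} on each part:
\begin{equation}\label{eq:R}
R\le2\sqrt m\;\E_\xi\sup_\theta\sum_{j=1}^c\sum_{i\in Y}\xi_{ij}w_is_{ij}(\theta)\le2c\,C(\Theta)\,W.
\end{equation}
Together, \eqref{eq:conc} and \eqref{eq:R} give $\Phi\le4cFW$, which proves the claim. \hfill$\square$

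\medskip
If the counts $n_k$ are non-random, as the identification $n_k=np_k$ in \cite{LYZ} makes them, then \eqref{eq:C} is needed only for the expected complexities $\E\,\mathfrak R_A$, with $C(\Theta)$ a constant. Indeed, then $\E\Phi\le2\E R\le4cC(\Theta)W$, and one applies bounded differences to $\Phi$ alone.

The wording in \cite{LYZ} can also be read as fixing $\theta$ before the data are drawn. In that reading the choice of complexity measure plays no role.

\begin{corollary}\label{cor}
For each fixed $\theta$, inequality \eqref{eq:main} holds with probability at least $1-\eta$, whatever nonnegative value is given to $C(\Theta)$.
\end{corollary}

\noindent{\bf Proof.} Apply Theorem~\ref{thm} to the class $\{\theta\}$, for which every $\mathfrak R_A$ is zero. \hfill$\square$

\subsection{An elementary contraction step}

To show that no difficulty is hidden in the cited contraction inequality, we derive the first inequality of \eqref{eq:R} directly. This is the argument of \cite{MZ,Mau}, with the classical correlation between a vote and the majority in place of Khintchine's inequality.

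Let $I$ be the set of $2m$ coordinates in the middle of \eqref{eq:lip}. For a vector $\boldsymbol\xi$ of $mc$ signs, put $S=\sum_{l\in I}\sgn(d_l)\xi_l$, where $\sgn0=1$. Each sign in $I$ decides $\sgn S$ with probability $4^{-m}\binom{2m}m$, which is at least $1/(2\sqrt m)$ by induction on $m$. So
\[
\E|\langle\boldsymbol\xi,d\rangle|\ge\E\bigl[\langle\boldsymbol\xi,d\rangle\sgn S\bigr]\ge\frac1{2\sqrt m}\sum_{l\in I}|d_l|.
\]
With $V_\theta=2\sqrt m\,\langle\boldsymbol\xi,v_t(\theta)\rangle$, this gives $|g_\theta(z_t)-g_{\theta'}(z_t)|\le\E|V_\theta-V_{\theta'}|$. Hence, for any real numbers $u_\theta$,
\begin{align*}
2\,\E_{\xi_t}\sup_\theta\bigl(u_\theta+\xi_tg_\theta(z_t)\bigr)
&=\sup_{\theta,\theta'}\bigl(u_\theta+u_{\theta'}+g_\theta(z_t)-g_{\theta'}(z_t)\bigr)\\
&\le\E_{\boldsymbol\xi}\sup_{\theta,\theta'}\bigl(u_\theta+u_{\theta'}+|V_\theta-V_{\theta'}|\bigr)
=2\,\E_{\boldsymbol\xi}\sup_\theta\,(u_\theta+V_\theta).
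\end{align*}
In the last step, the absolute value can be dropped by exchanging $\theta$ and $\theta'$, and $-V$ has the same law as $V$. Apply this for $t=1,\dots,N$ in turn, with a fresh $\boldsymbol\xi$ each time, conditioning on the other signs and collecting the other summands in $u_\theta$. The result is the first inequality of \eqref{eq:R}.

\section{Example and analysis}

We show that the normalization \eqref{eq:C} cannot be improved by more than a constant factor, even when $n_k=np_k$ holds exactly. The proof above does not depend on this section.

\subsection{Settings}

Take $c=2$, $\eta=1/2$, $N=1000$, any even $m$, and all margin-offsets equal to $1$. The input is uniform on $2N$ distinct images $x_1,\dots,x_{2N}$. In every image, the first half of the pixels has label $1$ and the second half has label $2$. There is one model for each $b\in\{-1,1\}^{2N}$. On $x_q$, its score for class $1$ is $b_q$ on the first half and $-b_q$ on the second, and its score for class $2$ is $0$.

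\subsection{Results}

For $A\subseteq Y$, let $A_q$ consist of the pixels of $A$ that lie in copies of $x_q$. At most $N$ of these sets are nonempty, so
\[
|A|\,\mathfrak R_A=\sum_q\E\Bigl|\sum_{i\in A_q}\xi_i\Bigr|\le\sum_q\sqrt{|A_q|}\le\sqrt{N|A|}.
\]
Thus $C(\Theta)=\sqrt n$ satisfies \eqref{eq:C}.

Now choose $b_q=1$ exactly for the inputs that occur in $D$, which form a fraction $f\le1/2$ of all inputs. This model has $\overline{\mIoU}_n=1$ and $\mIoU=f/(2-f)\le1/3$. On the other hand, the error term in \eqref{eq:main} equals $2\kappa/(1-\kappa)$, where
\[
\kappa=\frac{8\sqrt2\,F}{\sqrt n}=\frac{8\sqrt2\,C(\Theta)}{\sqrt n}+2\sqrt{\frac{\log8}N}.
\]
Any value $0\le C(\Theta)\le\sqrt n/100$ gives $\kappa<1/4$ and $\epsilon<2/3$, so with such a value the uniform bound fails on every dataset. In particular, it fails for large $m$ if $C(\Theta)$ is only required to satisfy $\mathfrak R_A\le C(\Theta)/\sqrt{|A|}$ or $\mathfrak R_A\le\sqrt{C(\Theta)/|A|}$, since these conditions allow the values $\sqrt N$ and $N$.

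\section{Conclusion}

The margin calibration bound follows from identity \eqref{eq:id} and one deviation estimate for independent images. This route keeps the explicit constants of Li, Yu and Zhang, removes their assumption on label frequencies and the negative term in their denominators, and identifies how the complexity measure must scale with the image size.

\end{document}
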